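\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\vec}{\mathbf}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\textup{bb}}
\newcommand{\ka}{\textup{ka}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A volume proof of the error bounds for\\ Krylov-aware trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Chen and Hallman's bias and variance bounds for Krylov-aware stochastic trace estimation.
The original proof quotes Girard's variance formula for the sphere, which is usually derived through a separate calculation with Gaussian or spherical fourth moments.
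We replace this layer of the argument with one classical identity, obtained by computing the volume of an ellipsoid in two ways.
Its first-order term gives the mean of the sampling error, and its second-order term gives the variance with the exact constant.
The same argument bounds the mean squared error and shows that Krylov-aware deflation never increases the sampling variance.
\end{abstract}

\section{Introduction}

Let $\vec{A}\in\mathbb{R}^{d\times d}$ be a symmetric matrix, available through matrix-vector products, and suppose we want to know $\tr(f(\vec{A}))$ for some $f:\mathbb{R}\to\mathbb{R}$.
Deflated estimators such as Hutch++ \cite{MMMW} compute the part of the trace lying in a chosen subspace and estimate the rest by sampling.
Chen and Hallman \cite{CH} showed that a whole block Krylov space can serve as this subspace at no extra cost in products with $\vec{A}$.
Their main theorem \cite[Theorem 3.2]{CH} bounds the bias and variance of both the Krylov-aware method and its black-box counterpart, and compares the matrices that the two methods leave to be sampled.

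The error of either method is a sampling error plus a Lanczos error.
The second is controlled directly by the definitions in the theorem, so the substance lies in the first two moments of the sampling error.
In \cite{CH} the mean comes from the isotropy of the test vectors, and the variance from a formula of Girard \cite{Girard} which is cited without proof.
Our aim is to obtain both at once from elementary geometry.
Two observations make this possible.
First, the sampling error is an average of quadratic forms in a matrix $\vec{G}$ of trace zero.
Second, the moments of such a form are, up to explicit factors, the Taylor coefficients of the volume of the ellipsoid defined by $\vec{I}-s\vec{G}$.

\paragraph{Contributions}
We prove the theorem of Chen and Hallman (Theorem~\ref{thm:main}) with its original hypotheses and constants, using no result from the literature on trace estimation or Lanczos convergence.
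Section~\ref{sec:past} says which steps are removed and which are inherited.
Section~\ref{sec:variants} gives some further conclusions, which the proof of the theorem does not need.

\subsection{Motivating example}

Take $\vec{G}=\operatorname{diag}(\theta,-\theta)$, let $\vec{u}$ be uniform on the unit circle, and put $X=\vec{u}^\T\vec{G}\vec{u}$.
For small $s$, the ellipse $\vec{x}^\T(\vec{I}-s\vec{G})\vec{x}\le1$ has squared radius $1/(1-sX)$ in the direction $\vec{u}$, and its semi-axes are $(1\pm s\theta)^{-1/2}$.
Its area divided by $\pi$ is therefore equal to both
\[
    \EE\Big[\frac{1}{1-sX}\Big]=1+\EE[X]\,s+\EE[X^2]\,s^2+\cdots
    \quad\text{and}\quad
    \frac{1}{\sqrt{1-s^2\theta^2}}=1+\frac{\theta^2}{2}s^2+\cdots.
\]
We read off $\EE[X]=0$ and $\EE[X^2]=\theta^2/2$.
The computation is no longer in higher dimensions.

\subsection{Notation}

The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\F$, and $\VV$ is the variance.
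We write $[\vec{B}]_{:,1:k}$ for the first $k$ columns of $\vec{B}$ and $[\vec{B}]_{1:k,1:k}$ for its leading $k\times k$ block.
A \emph{Gaussian} matrix or vector has independent standard normal entries.
Arithmetic is exact, functions are Borel measurable, and a bound with an infinite right side asserts nothing.

\section{Background}

\subsection{Krylov subspace methods}

Starting from $\vec{Z}\in\mathbb{R}^{d\times b}$ with QR factorization $\vec{Z}=\vec{Q}_1\vec{R}_1$, the block-Lanczos process builds nested orthonormal bases $\bar{\vec{Q}}_k=[\vec{Q}_1,\ldots,\vec{Q}_k]$ for the column spaces of $[\vec{Z},\vec{A}\vec{Z},\ldots,\vec{A}^{k-1}\vec{Z}]$.
We call $\vec{T}_k\equiv\bar{\vec{Q}}_k^\T\vec{A}\bar{\vec{Q}}_k$ the \emph{$k$-step Lanczos matrix} of $\vec{Z}$.
Leading blocks of $f(\vec{T}_k)$ are used as approximations to quadratic forms in $f(\vec{A})$.

\subsection{Two algorithms for the trace of a matrix function}
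\label{sec:algs}

Fix parameters $b$, $q$, $n$, and $m\ge1$.
Both algorithms draw independent Gaussian matrices $\vec{\Omega}\in\mathbb{R}^{d\times b}$ and $[\bm{\psi}_1,\ldots,\bm{\psi}_m]\in\mathbb{R}^{d\times m}$.
From now on $\bar{\vec{Q}}_k$, $\vec{T}_k$, and $\vec{R}_1$ refer to the Lanczos process started from $\vec{\Omega}$.
The algorithms differ in their choice of a deflation basis $\hat{\vec{Q}}\in\mathbb{R}^{d\times\hat b}$ and a Lanczos matrix $\hat{\vec{T}}$.
\begin{itemize}
    \item The \emph{black-box} algorithm \cite[Algorithm 2.3]{CH} takes $\hat{\vec{Q}}$ to be an orthonormal basis for the column space of $\bar{\vec{Q}}_q[f(\vec{T}_q)]_{:,1:b}\vec{R}_1$, and $\hat{\vec{T}}$ to be the $n$-step Lanczos matrix of $\hat{\vec{Q}}$. Here $\hat b=b$.
    \item The \emph{Krylov-aware} algorithm \cite[Algorithm 3.1]{CH} takes $\hat{\vec{Q}}=\bar{\vec{Q}}_{q+1}$ and $\hat{\vec{T}}=\vec{T}_{q+n}$. Here $\hat b=(q+1)b$.
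\end{itemize}
Set $r\equiv d-\hat b$ and $\vec{P}\equiv\vec{I}-\hat{\vec{Q}}\hat{\vec{Q}}^\T$.
Each algorithm computes the $n$-step Lanczos matrix $\vec{T}_n^{(i)}$ of $\vec{y}_i\equiv\vec{P}\bm{\psi}_i$ and returns
\begin{equation}\label{eqn:output}
    t\equiv t_{\textup{defl}}+t_{\textup{rem}}
    \equiv\tr\big([f(\hat{\vec{T}})]_{1:\hat b,1:\hat b}\big)+\frac{r}{m}\sum_{i=1}^m[f(\vec{T}_n^{(i)})]_{1,1}.
\end{equation}
A run \emph{terminates successfully} if it does not break down on a rank-deficient block.
We use this only to know that the quantities above are defined, with the stated dimensions, and that $\vec{y}_i\ne\vec{0}$ (so $r\ge1$).
Subscripts $\bb$ and $\ka$ distinguish the algorithms when necessary.

\section{Error bounds from the volume of an ellipsoid}

Let $\vec{G}\in\mathbb{R}^{r\times r}$ be symmetric with eigenvalues $\theta_1,\ldots,\theta_r$, and let $\vec{u}$ be uniform on the unit sphere of $\mathbb{R}^r$.
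When $|s|\,\|\vec{G}\|_2<1$, the set $\{\vec{x}:\vec{x}^\T(\vec{I}-s\vec{G})\vec{x}\le1\}$ is an ellipsoid.
Its radius in the direction $\vec{u}$ is $(1-s\,\vec{u}^\T\vec{G}\vec{u})^{-1/2}$, and its semi-axes are $(1-s\theta_j)^{-1/2}$.
Relative to the unit ball, its volume is the mean $r$th power of the radius (by polar coordinates) and also the product of the semi-axes.
That is,
\begin{equation}\label{eqn:volume}
    \EE\big[(1-s\,\vec{u}^\T\vec{G}\vec{u})^{-r/2}\big]=\prod_{j=1}^r(1-s\theta_j)^{-1/2}.
\end{equation}
The terms of order $s$ and $s^2$ give the following.

\begin{lemma}\label{thm:moments}
If $\tr(\vec{G})=0$, then $X\equiv\vec{u}^\T\vec{G}\vec{u}$ satisfies $\EE[X]=0$ and $\EE[X^2]=\dfrac{2\|\vec{G}\|_\F^2}{r(r+2)}$.
\end{lemma}

This and all later statements are proved in Section~\ref{sec:proofs}.

\subsection{Main theorem}

\begin{theorem}[{Chen and Hallman \cite[Theorem 3.2]{CH}}]\label{thm:main}
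Suppose the algorithms of Section~\ref{sec:algs} terminate successfully almost surely.
For either one, let $\Delta\equiv\max\{\Delta_0,\Delta_1,\ldots,\Delta_m\}$, where
\[
    \Delta_0\equiv\big\|\hat{\vec{Q}}^\T f(\vec{A})\hat{\vec{Q}}-[f(\hat{\vec{T}})]_{1:\hat b,1:\hat b}\big\|_2,
    \qquad
    \Delta_i\equiv\Big|\frac{\vec{y}_i^\T f(\vec{A})\vec{y}_i}{\vec{y}_i^\T\vec{y}_i}-[f(\vec{T}_n^{(i)})]_{1,1}\Big|,
\]
and let
\[
    \vec{F}\equiv\vec{P}f(\vec{A})\vec{P},
    \qquad
    V\equiv\frac{2}{m}\,\frac{r}{r+2}\Big(\EE\big[\|\vec{F}\|_\F^2\big]-\frac{\EE[\tr(\vec{F})^2]}{r}\Big).
\]
Then
\[
    \big|\tr(f(\vec{A}))-\EE[t]\big|\le d\,\EE[\Delta],
    \qquad
    \VV[t]\le\Big(\sqrt{V}+d\sqrt{\EE[\Delta^2]}\Big)^2.
\]
If the two algorithms share $\vec{\Omega}$, then $\|\vec{F}_{\ka}\|_\F^2\le\|\vec{F}_{\bb}\|_\F^2$, and hence $\EE[\|\vec{F}_{\ka}\|_\F^2]\le\EE[\|\vec{F}_{\bb}\|_\F^2]$.
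\end{theorem}

The statement differs from \cite{CH} only in notation.
There $\hat{\vec{T}}$ is called $\vec{T}_{q+n}$ for both algorithms, and $\Delta_0$ is divided by $\|\hat{\vec{Q}}\|_2^2=1$.

\subsection{Relation to past work}
\label{sec:past}

The closest argument is the original one in \cite[Section 6]{CH}, and we know of no other proof of the whole theorem.
The later paper \cite{PCM} treats a different question, the accuracy of Krylov-aware low-rank approximation.
We keep three steps from \cite{CH}: conditioning on $\vec{\Omega}$ (as in \cite[Section 5]{MMMW}), splitting off a Lanczos error of size at most $d\Delta$, and using the inclusion of one deflation space in the other.
These steps were already short.
The simplification is in the part that \cite{CH} imports.

To complete that proof one must establish Girard's formula, which is Lemma~\ref{thm:moments} up to a shift by a multiple of $\vec{I}$.
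One standard route computes the mean and variance of a Gaussian quadratic form, uses the independence of the length and direction of a Gaussian vector, and removes the length by means of chi-squared moments; see \cite[Corollary 3]{MA} with $k=1$.
Another finds the mixed fourth moments of the coordinates of $\vec{u}$ and sums them over index patterns.
Our proof uses none of these ingredients, and it needs no separate argument for unbiasedness.
In their place are \eqref{eqn:volume} and the binomial series, whose second coefficient is the source of the factor $r+2$.
Removing the trace at the outset also means that no squared mean has to be subtracted and no law of total variance is needed.

The identity \eqref{eqn:volume} is classical, as are its reading as a volume and its use as a generating function for moments.
It goes back to von Neumann \cite{vN} and Watson \cite{Watson}; see \cite[Proposition 29]{Pitman} for the history, and \cite{SD} for its use in estimating determinants.
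Our contribution is to base the analysis of these algorithms on it.

\section{Variants}
\label{sec:variants}

\subsection{Mean squared error and sampling variance}

Theorem~\ref{thm:main} compares the two algorithms through $\|\vec{F}\|_\F$.
This does not by itself compare the two values of $V$, because the term $\tr(\vec{F})^2/r$ also changes.
Working with a matrix of trace zero closes this gap.

\begin{corollary}\label{thm:mse}
In Theorem~\ref{thm:main}, the bound on $\VV[t]$ also holds for $\EE[(t-\tr(f(\vec{A})))^2]$.
Moreover, $V_{\ka}\le V_{\bb}$.
\end{corollary}

\subsection{Tail bound}

The adaptive algorithm in \cite[Section 4.1]{CH} uses unnormalized test vectors, since explicit tail bounds were at hand for those.
Keeping all orders in \eqref{eqn:volume} gives such a bound for the normalized estimator \eqref{eqn:output}.

\begin{corollary}\label{thm:tail}
In the setting of Theorem~\ref{thm:main}, let $\vec{F}_0\equiv\vec{F}-\frac{\tr(\vec{F})}{r}\vec{P}$.
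For every $\epsilon>0$,
\[
    \PP\big(|t-\tr(f(\vec{A}))|>\epsilon+d\Delta\;\big|\;\vec{\Omega}\big)
    \le2\exp\Big(-\frac{m\epsilon^2}{4\|\vec{F}_0\|_\F^2+4\epsilon\|\vec{F}_0\|_2}\Big),
\]
where the right side is read as $0$ if $\vec{F}_0=\vec{0}$.
\end{corollary}

The constants are those of Cortinovis and Kressner \cite{CK} for Gaussian vectors, and the Chernoff step in the proof is the standard one used there.
Bounds of this kind for the sphere are known by comparison with the Gaussian case \cite{Epperly}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{thm:moments}]
Since $\sum_j\theta_j=0$, the logarithm of the right side of \eqref{eqn:volume} is $\frac14\|\vec{G}\|_\F^2s^2+O(s^3)$.
Since $X$ is bounded, the left side may be expanded inside the expectation.
Thus
\[
    1+\frac r2\,\EE[X]\,s+\frac{r(r+2)}{8}\,\EE[X^2]\,s^2=1+\frac{\|\vec{G}\|_\F^2}{4}\,s^2+O(s^3),
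\]
and we compare coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\vec{\Omega}$, complete $\hat{\vec{Q}}$ to an orthogonal matrix $[\hat{\vec{Q}},\vec{W}]$, and write
\[
    \vec{W}^\T f(\vec{A})\vec{W}=\mu\vec{I}+\vec{G},\qquad\tr(\vec{G})=0.
\]
As $\vec{P}=\vec{W}\vec{W}^\T$, we have $\tr(\vec{F})=r\mu$ and $\|\vec{F}\|_\F^2=r\mu^2+\|\vec{G}\|_\F^2$, so
\begin{equation}\label{eqn:V}
    V=\frac2m\,\frac{r}{r+2}\,\EE\big[\|\vec{G}\|_\F^2\big].
\end{equation}
The vectors $\vec{W}^\T\bm{\psi}_i$ are independent and Gaussian, so their directions $\vec{u}_i$ are independent and uniform on the unit sphere of $\mathbb{R}^r$.
Also $\vec{y}_i/\|\vec{y}_i\|_2=\vec{W}\vec{u}_i$.

Put $X_i\equiv\vec{u}_i^\T\vec{G}\vec{u}_i$.
By the definition of $\Delta$, each $[f(\vec{T}_n^{(i)})]_{1,1}$ is within $\Delta$ of $\mu+X_i$.
Likewise, summing $\hat b$ diagonal entries, $t_{\textup{defl}}$ is within $\hat b\Delta$ of $\tr(\hat{\vec{Q}}^\T f(\vec{A})\hat{\vec{Q}})=\tr(f(\vec{A}))-r\mu$.
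Hence $\mu$ cancels in \eqref{eqn:output}, leaving
\begin{equation}\label{eqn:error}
    t-\tr(f(\vec{A}))=S+R,\qquad S\equiv\frac rm\sum_{i=1}^mX_i,\qquad|R|\le(\hat b+r)\Delta=d\Delta.
\end{equation}
By Lemma~\ref{thm:moments} and independence, $\EE[S\mid\vec{\Omega}]=0$ and $\EE[S^2\mid\vec{\Omega}]=\frac{r^2}{m}\cdot\frac{2\|\vec{G}\|_\F^2}{r(r+2)}$.
Averaging over $\vec{\Omega}$ gives $\EE[S]=0$ and $\EE[S^2]=V$.
The bias is therefore $|\EE[R]|\le d\,\EE[\Delta]$, and the triangle inequality in $L^2$ gives
\begin{equation}\label{eqn:mse}
    \VV[t]\le\EE\big[(S+R)^2\big]\le\Big(\sqrt V+d\sqrt{\EE[\Delta^2]}\Big)^2.
\end{equation}

If $\vec{\Omega}$ is shared, the columns of $\hat{\vec{Q}}_{\bb}$ are combinations of those of $\bar{\vec{Q}}_q$, which are among those of $\hat{\vec{Q}}_{\ka}$.
We may thus obtain $\vec{W}_{\bb}$ by appending columns to $\vec{W}_{\ka}$.
Then $\vec{W}_{\ka}^\T f(\vec{A})\vec{W}_{\ka}$ is a leading block of $\vec{W}_{\bb}^\T f(\vec{A})\vec{W}_{\bb}$, so $\|\vec{F}_{\ka}\|_\F^2\le\|\vec{F}_{\bb}\|_\F^2$, and the same holds in expectation.
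\end{proof}

\begin{proof}[Proof of Corollary~\ref{thm:mse}]
The middle term of \eqref{eqn:mse} is the mean squared error.
For the second claim we may let the algorithms share $\vec{\Omega}$, since this changes neither value of $V$.
With the bases just chosen, the leading block of $\vec{G}_{\bb}$ is $\vec{G}_{\ka}+(\mu_{\ka}-\mu_{\bb})\vec{I}$.
Because $\tr(\vec{G}_{\ka})=0$,
\[
    \|\vec{G}_{\bb}\|_\F^2\ge\|\vec{G}_{\ka}\|_\F^2+r_{\ka}(\mu_{\ka}-\mu_{\bb})^2\ge\|\vec{G}_{\ka}\|_\F^2.
\]
Now apply \eqref{eqn:V}, noting that $r_{\ka}\le r_{\bb}$ and that $r/(r+2)$ increases with $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{thm:tail}]
Condition on $\vec{\Omega}$.
The matrix $\vec{F}_0=\vec{W}\vec{G}\vec{W}^\T$ has the same norms as $\vec{G}$, and by \eqref{eqn:error} it suffices to bound $\PP(|S|>\epsilon)$.
If $\vec{G}=\vec{0}$, then $S=0$.
Otherwise take $s\equiv\epsilon/(\|\vec{G}\|_\F^2+\epsilon\|\vec{G}\|_2)$, so that $s\|\vec{G}\|_2<1$.
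From $1-z\le e^{-z}$ and \eqref{eqn:volume},
\[
    \log\EE\big[e^{rsX_i/2}\big]
    \le\log\EE\big[(1-sX_i)^{-r/2}\big]
    =\sum_{k\ge2}\frac{s^k\tr(\vec{G}^k)}{2k}
    \le\frac{s^2\|\vec{G}\|_\F^2}{4(1-s\|\vec{G}\|_2)}
    =\frac{s\epsilon}{4},
\]
where we used $|\tr(\vec{G}^k)|\le\|\vec{G}\|_\F^2\|\vec{G}\|_2^{k-2}$.
Markov's inequality for $e^{msS/2}$ and independence give $\PP(S>\epsilon)\le e^{-ms\epsilon/4}$.
Replacing $\vec{G}$ by $-\vec{G}$ gives the same bound for $\PP(S<-\epsilon)$.
\end{proof}

\section{Conclusions and future work}

The bias and variance bounds for Krylov-aware trace estimation follow from the error decomposition \eqref{eqn:error} and two Taylor coefficients of the volume of an ellipsoid.
The argument uses nothing about the deflation space except its dimension and its independence from the test vectors, so it also covers the restarted method of \cite[Section 4.2]{CH}.
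It does treat $m$ as fixed.
A natural next step is to use \eqref{eqn:volume} to analyze stopping rules that choose $m$ from the normalized samples themselves.

\begin{thebibliography}{99}

\bibitem{CH}
T.~Chen and E.~Hallman.
Krylov-aware stochastic trace estimation.
\emph{SIAM J. Matrix Anal. Appl.}, 44(3):1218--1244, 2023.
Numbering follows arXiv:2205.01736.

\bibitem{CK}
A.~Cortinovis and D.~Kressner.
On randomized trace estimates for indefinite matrices with an application to determinants.
\emph{Found. Comput. Math.}, 22:875--903, 2022.

\bibitem{Epperly}
E.~N. Epperly.
Note to self: Hanson--Wright and trace estimation with random vectors on the sphere.
Blog post, \texttt{ethanepperly.com}.

\bibitem{Girard}
D.~Girard.
Un algorithme simple et rapide pour la validation crois\'ee g\'en\'eralis\'ee sur des probl\`emes de grande taille.
Technical report, IMAG, Grenoble, 1987.

\bibitem{MA}
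R.~A. Meyer and H.~Avron.
Hutchinson's estimator is bad at Kronecker-trace-estimation.
arXiv:2309.04952.

\bibitem{MMMW}
R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff.
Hutch++: Optimal stochastic trace estimation.
In \emph{Symposium on Simplicity in Algorithms}, 2021. arXiv:2010.09649.

\bibitem{PCM}
D.~Persson, T.~Chen, and C.~Musco.
Randomized block-Krylov subspace methods for low-rank approximation of matrix functions.
arXiv:2502.01888, 2025.

\bibitem{Pitman}
J.~Pitman.
Random weighted averages, partition structures and generalized arcsine laws.
arXiv:1804.07896, 2018.

\bibitem{SD}
J.~Sohl-Dickstein.
Two equalities expressing the determinant of a matrix in terms of expectations over matrix-vector products.
arXiv:2005.06553, 2020.

\bibitem{vN}
J.~von Neumann.
Distribution of the ratio of the mean square successive difference to the variance.
\emph{Ann. Math. Statist.}, 12(4):367--395, 1941.

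\bibitem{Watson}
G.~S. Watson.
On the joint distribution of the circular serial correlation coefficients.
\emph{Biometrika}, 43:161--168, 1956.

\end{thebibliography}

\end{document}
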